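\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\YB}{Y_{\rm B}}
\newcommand{\YF}{Y_{\rm F}}
\newcommand{\tr}{^\intercal}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\diamond$\medskip}

\title{Lifted Convex Enclosures and Near-Optimal Set Parameterizations for
State-Constrained Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward-forward splitting bounds the reachable sets of a state-constrained
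open-loop Stackelberg game by two convex tubes that satisfy differential
inequalities. In general, the resulting bound on the value of the game is
conservative. We show that one additional scalar state makes the method exact if
the dynamics are bounded and Lipschitz with convex velocity sets. The state
constraints of the second player can be arbitrary closed, time-varying sets. We
also determine, up to logarithms, how many parameters the tubes need. Consider
$n\ge2$ states, compact convex constraints that are Lipschitz in time and admit
a strictly feasible trajectory, and a first-player input of bounded variation on
which the dynamics have Lipschitz dependence. Then the inequalities can be solved
by convex hulls of $K$ balls within distance $O(K^{-1/(n-1)}\sqrt{\log K})$ of
their least solution. Conversely, every family of convex sets of VC dimension $D$
has worst-case error at least of order $(D\log D)^{-1/(n-1)}$.
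\end{abstract}

\section{Introduction}

Set-based descriptions of differential games are as old as the
subject~\cite{Isaacs}. If state constraints are present, exact descriptions come
from viability theory~\cite{CQS} and Hamilton-Jacobi equations~\cite{BFZ}.
Convergent approximations of constrained reachable sets can be obtained from
Euler schemes~\cite{Rieger} or, for polynomial data, from semidefinite
programming~\cite{HK}. All of these methods work with nonconvex sets.

A second line of research propagates convex sets, which are easier to embed in an
optimization problem. For linear systems, ellipsoidal techniques handle state
constraints~\cite{KV}. For nonlinear systems, differential inequalities yield
general convex enclosures~\cite{VHC,VFPCH} and polyhedral ones~\cite{HB}, and it
is known that redundant states can tighten such bounds~\cite{ShenScott}. Minimal
invariant tubes within a prescribed collection of sets, together with their
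existence and stability, are studied in~\cite{QV}.

Feng, Villanueva, and Houska~\cite{FVH} carried the convex approach over to
zero-sum Stackelberg games with coupled dynamics and state constraints for both
players. Their main result~\cite[Thm.~2]{FVH} gives sufficient conditions for the
intersection of a backward and a forward convex tube to enclose the states that
the second player can reach. It gives no bound on the overestimation. They observe
a substantial gap in a numerical example with ellipsoids, and they leave the
analysis of richer set parameterizations open.

Two sources of error have to be distinguished here. The first is convexity itself,
since reachable sets of nonlinear systems need not be convex. The second is the
restriction to finitely many parameters. A single convex body in $\R^n$ can be
approximated by a polytope with $K$ vertices with error
$O(K^{-2/(n-1)})$~\cite{Dudley,BI}, but such approximations need not satisfy a
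differential inequality. Polytopes that do can be obtained by time discretization
for switched linear systems~\cite{GLP}, where it suffices to test the vertices.
For nonlinear systems, whole facets must be tested.

This paper addresses both sources of error. Section~\ref{sec:game} states the
game. In Section~\ref{sec:split}, Theorem~\ref{thm:char} prepares the ground: it
weakens the inequalities of~\cite{FVH} so that they characterize invariance and,
under a Slater condition, have a least solution. The main results follow.
Theorem~\ref{thm:lift} shows that, for convex velocity sets, this least solution
recovers the reachable set exactly once $|x|^2$ is added as a state. No convexity,
interior, or time regularity is required of the closed constraint sets.
Theorems~\ref{thm:rate} and~\ref{thm:lower} show that, for regular convex
constraints and inputs, the best worst-case rate at which parameterized solutions
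approach the least one is $K^{-1/(n-1)}$, up to logarithms. Thus, the differential
inequalities square the number of parameters that static approximation would need.
Section~\ref{sec:approx} applies these results to the value of the game, and
Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\B$ for its closed unit ball. For a
nonempty compact convex set $Y$, the support function is
$V[Y](c)=\max_{y\in Y}c\tr y$, and $\pi(a,Y)$ is the point of $Y$ nearest to $a$.
A \emph{tube} is a map from $[0,T]$ to the nonempty compact convex sets.
Continuity of tubes refers to the Hausdorff distance. Sums and inclusions of tubes
are understood pointwise in time.

\section{State-constrained open-loop games}\label{sec:game}

The state $x(t)\in\R^n$ of the game obeys
\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t),u_1(t),u_2(t))\quad\text{for almost every } t\in[0,T],
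\end{equation}
where Player~$i$ selects a measurable input $u_i:[0,T]\to\U_i$.

\begin{assum}\label{ass:f}
The sets $\U_1,\U_2$ are nonempty and compact. The function $f$ is uniformly
continuous, satisfies $|f|\le M$, and is Lipschitz in $x$ with constant $L>0$.
\end{assum}

\begin{rem}
Suppose that $f$ is only continuous and locally Lipschitz in $x$, uniformly in the
inputs, and that the state constraints of Player~2 lie in a fixed ball. Composing
$f$ with the projection onto a larger ball then enforces Assumption~\ref{ass:f}
without changing the game.
\end{rem}

For a given $u_1$, a \emph{trajectory} is a solution of~\eqref{eq:ode} for some
$u_2$, possibly on a subinterval. Let $\X_1(t),\X_2(t)\subseteq\R^n$ be the state
constraints of the players. A trajectory on $[0,T]$ is \emph{feasible} if
$x(0)=x_0$ and $x(t)\in\X_2(t)$ for all $t$. The reachable set $X[u_1](t)$
consists of the values at time $t$ of all feasible trajectories, and $u_1$ is
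\emph{lower-level feasible} if such a trajectory exists. Given $m:\R^n\to\R$, put
$\mathcal M(X)=\sup_{\xi\in X}m(\xi)$. As in~\cite{FVH}, the value of the game is
\begin{equation}\label{eq:game}
J=\inf_{u_1}\ \mathcal M(X[u_1](T))\quad\text{s.t.}\quad
\begin{cases}
u_1\text{ is lower-level feasible},\\
X[u_1](t)\subseteq\X_1(t)\ \text{ for all }t\in[0,T].
\end{cases}
\end{equation}

\section{Exactness and accuracy of backward-forward splitting}\label{sec:split}

Throughout this section $u_1$ is fixed, and
\[
H(t,\xi,c)=\max_{\nu\in\U_2}c\tr f(\xi,u_1(t),\nu).
\]
In Sections~\ref{sec:ineq} and~\ref{sec:param} we allow feasible trajectories to
start anywhere in a nonempty compact convex set $X_0$. For the game itself,
$X_0=\{x_0\}$.

\subsection{Differential inequalities for distance functions}\label{sec:ineq}

\begin{defn}
Let $Z$ be a tube. A Lipschitz tube $Y$ is a \emph{forward solution relative to
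$Z$} if, for every $a\in\R^n$,
\begin{equation}\label{eq:di}
\frac{\rm d}{{\rm d}t}\dist(a,Y(t))\le-H(t,\xi,c),
\qquad \xi=\pi(a,Y(t)),\quad c=\frac{a-\xi}{|a-\xi|},
\end{equation}
holds for almost every $t$ with $a\notin Y(t)$ and $\xi\in\inte Z(t)$. It is a
\emph{backward solution} if the same is true with~\eqref{eq:di} replaced by
$\frac{\rm d}{{\rm d}t}\dist(a,Y(t))\ge H(t,\xi,-c)$.
\end{defn}

\begin{defn}
Let $\X_2$ be a tube. A pair $(\YB,\YF)$ is \emph{admissible} if $\YB$ is a
backward solution relative to $\X_2$, $\YF$ is a forward solution relative to
$\YB$, and, for all $t$,
\begin{equation}\label{eq:bc}
\begin{aligned}
\YB(T)&\supseteq\X_2(T), &\qquad \YB(t)\cap\inte\X_2(t)&\ne\varnothing,\\
\YF(0)&\supseteq X_0, & \YF(t)\cap\inte\YB(t)&\ne\varnothing.
\end{aligned}
\end{equation}
\end{defn}

\begin{rem}
Every pair that satisfies the conditions of~\cite[Thm.~2]{FVH} is admissible. (We
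read that theorem with two misprints corrected: $\YF\cap\inte\YB$ is nonempty, and
the enclosure is $\YF\cap\YB$.) Indeed, its forward condition is
$\dot V[Y(t)](c)\ge H(t,\xi,c)$ for all $c$ and all $\xi\in Y(t)\cap\inte Z(t)$
with $c\tr\xi=V[Y(t)](c)$. For $c$ as in~\eqref{eq:di}, we have
$\dist(a,Y(t'))\ge c\tr a-V[Y(t')](c)$, with equality at $t'=t$. Hence the two
sides have the same derivative at $t$, and~\eqref{eq:di} follows. The backward
case is the same. Unlike~\eqref{eq:di}, the condition in~\cite{FVH} excludes
rotating polygons, for which $\dot V$ does not exist at the edge normals.
\end{rem}

A set-valued map $Y$ is \emph{forward invariant in $Z$} if
$x(t_1)\in Y(t_1)$ implies $x(t_2)\in Y(t_2)$ for every trajectory that stays in
$Z$ on $[t_1,t_2]$. It is \emph{backward invariant} if the reverse implication
holds.

\begin{assum}\label{ass:slater}
The map $\X_2$ is a Lipschitz tube, and a feasible trajectory starts at every point
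of $X_0$. There are $\rho>0$ and a feasible trajectory $\bar x$ with
$\bar x(t)+\rho\B\subseteq\X_2(t)$ for all $t$.
\end{assum}

\begin{thm}\label{thm:char}
Let Assumption~\ref{ass:f} hold and let $\X_2$ be a continuous tube.
\begin{enumerate}
\item A pair of Lipschitz tubes satisfying~\eqref{eq:bc} is admissible if and only
if $\YB$ is backward invariant in $\X_2$ and $\YF$ is forward invariant in $\YB$.
In this case $X[u_1]\subseteq\YF\cap\YB$.
\item If Assumption~\ref{ass:slater} holds, there is an admissible pair
$(\YB^\star,\YF^\star)$ such that $\YB^\star\subseteq\YB$ and
$\YF^\star\subseteq\YF\cap\YB$ for every admissible pair $(\YB,\YF)$.
\end{enumerate}
\end{thm}

We call $(\YB^\star,\YF^\star)$ the \emph{least pair}. The proof is in
Appendix~\ref{app:char}. The first part is a constrained version of the proximal
criterion for strong invariance~\cite{CLSW}; see also~\cite{MS} for invariance
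under constraints. The second part is in the spirit of~\cite{QV}.

\begin{rem}
The statement of~\cite[Thm.~2]{FVH} does not restrict the time dependence of
$\X_2$, although a regularity condition appears in its appendix. Some restriction
is necessary. Take $T=1$, $f(x)=(-1,-x_1)$ on $5\B$, and $x_0=(1,3/2)$. Let
$\X_2(1)$ be the left half of $\B$, and let
\[
\X_2(t)=\{x\in[-3,3]^2\mid x_2\ge1+(1-t)x_1/2\}\qquad(t<1).
\]
The constant tubes $\YB=\B$ and $\YF=3\B$ satisfy~\eqref{eq:bc}. The forward
inequality is void. A unit vector $\xi\in\inte\X_2(t)$ has $\xi_1<0$, so
$-\xi\tr f(\xi)=\xi_1(1+\xi_2)\le0$, which is the backward inequality
of~\cite{FVH}. Yet the feasible trajectory $(1-t,\,1+(1-t)^2/2)$ lies outside
$\YB$ for $t<1$.
\end{rem}

\subsection{Exact enclosures using one additional state}

Now let the sets $\X_2(t)$ be merely nonempty and closed. Put $R=|x_0|+MT$ and
\[
d(t,a)=\min\{1,\dist(a,\X_2(t))\},\qquad
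g(t,a)=\sup_{s\in[0,T]}\big(d(s,a)-M|t-s|\big).
\]
Then $d\le g\le1$, and $g$ is $M$-Lipschitz in $t$. The \emph{lifted system} has
the state $(x,z)\in\R^{n+1}$, the dynamics
\begin{equation}\label{eq:lift}
\dot x=f(x,u_1,u_2),\qquad \dot z=2\,\pi(x,(R+2)\B)\tr f(x,u_1,u_2),
\end{equation}
the initial set $\hat X_0=\{x_0\}\times[\,|x_0|^2,|x_0|^2+2\,]$, and the convex
constraint
\[
\hat\X_2(t)=\left\{(x,z)\ \middle|\
\begin{aligned}
&z\le R^2+3,\\
&z-2a\tr x+|a|^2\ge g(t,a)^2\ \text{ for all }a\in\R^n
\end{aligned}\right\}.
\]
Neither $\hat X_0$ nor $\hat\X_2$ depends on $u_1$. Choosing $a=x$ shows that
\begin{equation}\label{eq:gap}
z-|x|^2\ge d(t,x)^2\quad\text{on }\hat\X_2(t).
\end{equation}
In particular, the projection in~\eqref{eq:lift} is inactive on $\hat\X_2$, so
$z-|x|^2$ is constant along lifted trajectories that stay in $\hat\X_2$. We return
from a set $Y\subseteq\R^{n+1}$ to the original space by taking its section with
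the paraboloid,
\[
\mathcal S(Y)=\{x\in\R^n\mid(x,|x|^2)\in Y\}.
\]
Finally, let $X^\delta[u_1](t)$ be the set of values at time $t$ of the
trajectories of~\eqref{eq:ode} with $|x(0)-x_0|\le\delta$ and
$\dist(x(s),\X_2(s))\le\delta$ for all $s\in[0,T]$.

\begin{thm}\label{thm:lift}
Let Assumption~\ref{ass:f} hold, let the sets $\X_2(t)$ be closed, and let $u_1$
be lower-level feasible. Then the lifted system satisfies
Assumptions~\ref{ass:f} and~\ref{ass:slater}. Its least pair satisfies
\begin{equation}\label{eq:sandwich}
X[u_1](t)\subseteq\mathcal S(\YF^\star(t))
\subseteq\mathcal S(\YF^\star(t)+\eta\B)\subseteq X^{C\sqrt\eta}[u_1](t)
\end{equation}
for all $t$ and all $0<\eta<C^{-2}$, where $C\ge1$ depends only on $R,L,T$. If,
in addition, all velocity sets $f(\xi,\nu_1,\U_2)$ are convex, then
\begin{equation}\label{eq:exact}
\forall t\in[0,T],\qquad
X[u_1](t)=\mathcal S\big(\YF^\star(t)\cap\YB^\star(t)\big),
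\end{equation}
and $X^\delta[u_1](t)\to X[u_1](t)$ in the Hausdorff distance as $\delta\to0$,
uniformly in $t$.
\end{thm}

The proof combines the paraboloid lifting of computational geometry~\cite{ES},
the maximum-cost value functions of~\cite{BFZ}, and sup-convolution~\cite{LL}.

\medskip
\pf
\textit{Step 1: the assumptions.}
Assumption~\ref{ass:f} is inherited by~\eqref{eq:lift}. By~\eqref{eq:gap},
$\hat\X_2(t)$ is compact, and it contains all points with
$|x|^2+1\le z\le R^2+3$. At $(0,2)$, each inequality indexed by $a$ has slack at
least $1$. As $g^2$ is $2M$-Lipschitz in time, it follows that
\[
(1-\theta)\hat\X_2(t)+\theta\,(0,2)\subseteq\hat\X_2(t')
\quad\text{if }\theta=2M|t-t'|\le1 .
\]
Thus, $\hat\X_2$ is a Lipschitz tube. A feasible trajectory $x$ of~\eqref{eq:ode}
satisfies $|x(t)|\le R$ and $d(s,a)\le|a-x(t)|+M|t-s|$, whence
$g(t,a)\le|a-x(t)|$. Therefore $(x,|x|^2+v)$ is feasible for the lifted system for
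every $v\in[0,2]$. For $v=2$ it has the margin $\rho=1/(2R+2)$. This proves
Assumption~\ref{ass:slater}. The case $v=0$ and Theorem~\ref{thm:char} give the
first inclusion in~\eqref{eq:sandwich}.

\textit{Step 2: two convex barriers.}
Define
\begin{align*}
W_{\rm F}(t,a)&=\inf\ \max\Big\{|y(0)-x_0|,\ \sup_{s\le t}d(s,y(s))\Big\},\\
W_{\rm B}(t,a)&=\inf\ \sup_{s\ge t}d(s,y(s)),
\end{align*}
where the infima are over the trajectories $y$ of~\eqref{eq:ode} on $[0,t]$ and
$[t,T]$, respectively, with $y(t)=a$. Set $\alpha_{\rm F}(t)=e^{2L(t-T)}$,
$\alpha_{\rm B}(t)=e^{-2Lt}$, and $\beta=e^{-2LT}/2$, so that
$2\beta\le\alpha_i\le1$. For $i\in\{{\rm F},{\rm B}\}$, let
\[
E_i(t)=\big\{(x,z)\ \big|\
\beta W_i(t,a)^2\le z-|x|^2+\alpha_i(t)|x-a|^2\ \text{ for all }a\big\}.
\]
The right-hand sides are concave in $(x,z)$, so these sets are closed and convex.
By~\eqref{eq:gap} and $d(s,a)\le d(s,x)+|x-a|$, we have
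\begin{equation}\label{eq:key}
\beta\,d(s,a)^2\le z-|x|^2+\alpha_i(s)|x-a|^2
\quad\text{for all }(x,z)\in\hat\X_2(s),\ a\in\R^n .
\end{equation}
Hence $\hat\X_2(T)\subseteq E_{\rm B}(T)$. Moreover,
$\hat X_0\subseteq E_{\rm F}(0)$, because $W_{\rm F}(0,a)=|a-x_0|$.

We claim that $E_{\rm F}$ is forward invariant in $\hat\X_2$. Let a lifted
trajectory $(x,z)$ stay in $\hat\X_2$ on $[t_1,t_2]$ and start in
$E_{\rm F}(t_1)$. Given $a$, let $y$ solve~\eqref{eq:ode} with the same inputs and
$y(t_2)=a$. The function
\[
\Theta(s)=z(s)-|x(s)|^2+\alpha_{\rm F}(s)|x(s)-y(s)|^2
\]
is nondecreasing, since $z-|x|^2$ is constant and $|\dot x-\dot y|\le L|x-y|$.
Consequently $\beta W_{\rm F}(t_1,y(t_1))^2\le\Theta(t_2)$ and, by~\eqref{eq:key},
$\beta d(s,y(s))^2\le\Theta(t_2)$ on $[t_1,t_2]$. Appending $y$ to nearly optimal
trajectories for $W_{\rm F}(t_1,y(t_1))$ gives
$\beta W_{\rm F}(t_2,a)^2\le\Theta(t_2)$, which proves the claim. The same
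argument in reversed time shows that $E_{\rm B}$ is backward invariant in
$\hat\X_2$.

By its construction in Appendix~\ref{app:char}, the least pair is minimal among
all invariant maps with closed convex values that satisfy the terminal and initial
conditions, and $\YF^\star\subseteq\YB^\star\subseteq\hat\X_2$. Hence
$\YF^\star\subseteq E_{\rm F}\cap E_{\rm B}$.

\textit{Step 3: the section.}
Let $(a,|a|^2)$ be within distance $\eta\le1$ of $(x,z)\in\YF^\star(t)$. Then
$|a|\le R+3$ and, for both $i$,
\[
\beta W_i(t,a)^2\le z-|x|^2+|x-a|^2=(z-|a|^2)-2a\tr(x-a)\le(2R+7)\eta .
\]
Take $C=2\sqrt{(2R+7)/\beta}$. If $C\sqrt\eta<1$, joining two nearly optimal
trajectories at $a$ shows that $a\in X^{C\sqrt\eta}[u_1](t)$. This
proves~\eqref{eq:sandwich}.

If the velocity sets are convex, the trajectories starting in $x_0+\B$ form a
compact set in the uniform norm~\cite[Ch.~2]{Vinter}. Since every $\X_2(s)$ is
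closed, any sequence of trajectories with tolerances $\delta\to0$ has a
subsequence converging uniformly to a feasible trajectory. This gives the uniform
convergence of $X^\delta[u_1]$. Letting $\eta\to0$ in~\eqref{eq:sandwich}
yields~\eqref{eq:exact}.
\done

\subsection{Enclosures with finitely many parameters}\label{sec:param}

We return to the setting of Section~\ref{sec:ineq}, which covers the lifted system
as well. Consider the convex hulls of $K$ balls of equal radius,
\[
\mathcal Y_K=\big\{\conv\{q_1,\dots,q_K\}+r\B\ \big|\
q_1,\dots,q_K\in\R^n,\ r\ge0\big\}.
\]

\begin{thm}\label{thm:rate}
Let $n\ge2$ and let Assumptions~\ref{ass:f} and~\ref{ass:slater} hold. For all
sufficiently large $K$, there is an admissible pair with values in $\mathcal Y_K$
such that
\[
\YB^\star\subseteq\YB\subseteq\YB^\star+\varepsilon_K\B,\qquad
\YF^\star\subseteq\YF\subseteq\YF^\star+\varepsilon_K\B,
\]
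where $\varepsilon_K\to0$. If $f$ is $L_1$-Lipschitz in $u_1$ and $u_1$ has finite
total variation $\operatorname{TV}(u_1)$, then
\[
\varepsilon_K\le C\,(1+L_1\operatorname{TV}(u_1))\,K^{-1/(n-1)}\sqrt{\log K}.
\]
Here, $C$ depends only on $n,M,L,T,\rho$, the Lipschitz constant of $\X_2$, and
the radius of a ball containing all $\X_2(t)$.
\end{thm}

The proof is in Appendix~\ref{app:rate}. To compare $\mathcal Y_K$ with other
parameterizations, recall that the VC dimension of a family $\mathcal Y$ is the
largest size of a finite set all of whose subsets can be cut out by members of
$\mathcal Y$.

\begin{thm}\label{thm:lower}
Let $n\ge2$ and let $\mathcal Y$ be a family of compact convex subsets of $\R^n$
of VC dimension at most $D$, where $D\ge2$. There is a game with the following
properties. It satisfies Assumptions~\ref{ass:f} and~\ref{ass:slater} with
absolute constants, $f$ is independent of $u_1$ and linear in $u_2$, $\X_2$ is a
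fixed ball, and $m$ is linear. Its least pair gives the exact value,
$\mathcal M(\YF^\star(T))=\mathcal M(X[u_1](T))=0$. However, every admissible pair
in which $\YF$ has values in $\mathcal Y$ satisfies
\[
\mathcal M\big(\YF(T)\cap\YB(T)\big)\ge c_n\,(D\log D)^{-1/(n-1)},
\]
where $c_n>0$ depends only on $n$.
\end{thm}

The proof is in Appendix~\ref{app:lower}.

\begin{rem}
Suppose that membership in a family with $p$ real parameters is decided by a
Boolean combination of $s$ polynomial inequalities of degree at most $k$. Then its
VC dimension is $O(p\log(2ks))$~\cite{GJ}. Thus, for fixed $n$, intersections of
$K$ half-spaces or ellipsoids have $D=O(K\log K)$. The same holds for
$\mathcal Y_K$ and for convex hulls of $K$ ellipsoids: by Carath\'eodory's theorem
and quantifier elimination, membership is a disjunction of at most $K^{n+1}$
formulas of fixed size. All these families have worst-case error at least of order
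$(K\log^2K)^{-1/(n-1)}$. In particular, the exponent in Theorem~\ref{thm:rate} is
optimal.
\end{rem}

\section{Convergent approximation of the game}\label{sec:approx}

For $K\in\mathbb N$, consider the problem
\begin{equation}\label{eq:JK}
\begin{aligned}
J_K=\inf_{u_1,\YB,\YF}\ &\mathcal M\big(\mathcal S(\YF(T)\cap\YB(T))\big)\\
\text{s.t.}\ \ &\begin{cases}
u_1\text{ is lower-level feasible},\\
(\YB,\YF)\text{ is admissible for the lifted system},\\
\mathcal S(\YF(t)\cap\YB(t))\subseteq\X_1(t)\ \text{ for all }t,\\
\YB(t),\YF(t)\in\mathcal Y_K\ \text{ for all }t,
\end{cases}
\end{aligned}
\end{equation}
where $\mathcal Y_K$ is formed in $\R^{n+1}$. Let $J_\infty$ be the value obtained
by dropping the last constraint.

\begin{cor}
Let Assumption~\ref{ass:f} hold, let the sets $\X_2(t)$ be nonempty and closed,
and let the velocity sets be convex. Then $J=J_\infty\le J_{K+1}\le J_K$ for all
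$K$. Suppose, in addition, that $m$ is continuous and that~\eqref{eq:game} has a
minimizing sequence each of whose members satisfies
$X[u_1]+\kappa\B\subseteq\X_1$ for some $\kappa>0$. Then $J_K\to J$.
\end{cor}

\pf
By Theorems~\ref{thm:char} and~\ref{thm:lift}, $\mathcal S(\YF\cap\YB)$ contains
$X[u_1]$ for every admissible pair, with equality for the least pair. Together
with $\mathcal Y_K\subseteq\mathcal Y_{K+1}$, this proves the first claim. Now fix
a member $u_1$ of the minimizing sequence and apply Theorem~\ref{thm:rate} to the
lifted system. By Theorem~\ref{thm:lift}, the resulting sections converge to
$X[u_1]$ uniformly in time. They are therefore feasible in~\eqref{eq:JK} for large
$K$, and $\limsup_K J_K\le\mathcal M(X[u_1](T))$. The right-hand side tends to $J$
along the sequence.
\done

If $u_1$ has bounded variation and $f$ is Lipschitz in $u_1$, these sections lie
in $X^\delta[u_1]$ with $\delta=O(K^{-1/(2n)}(\log K)^{1/4})$. We do not claim that
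this last rate is optimal: Theorem~\ref{thm:lower} concerns convex tubes, not
their sections.

\subsection{Illustration}

Let $\dot x=u_2\,(-x_2,x_1)$ on $\X_1=\X_2=2\B$, with $x_0=(1,0)$, $\U_2=[-4,4]$,
$T=1$, and $m(x)=-|x|$. The reachable set at time $T$ is the unit circle, so
$J=-1$. Every convex enclosure in $\R^2$ contains the origin and gives the bound
$0$. Hence the additional state cannot be dispensed with. In the lifted system
$\dot z=0$, so the half-space $\{z\ge1\}$ is invariant and contains $\YF^\star$.
Its section is $\{|x|\ge1\}$, which gives the exact bound $-1$.

\section{Conclusion}\label{sec:concl}

For bounded Lipschitz dynamics with convex velocity sets, backward-forward
splitting with convex tubes in $\R^{n+1}$ reformulates the state-constrained game
exactly. Under the regularity conditions of Theorem~\ref{thm:rate}, convex hulls
of $K$ balls approach the least tubes at a rate that no family of comparable VC
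dimension improves by more than logarithmic factors in the worst case. The sets
in~\eqref{eq:JK} have finitely many parameters, but its constraints are
semi-infinite, in contrast to those of the ellipsoidal problem in~\cite{FVH}.
Their efficient numerical treatment is not addressed here.

\begin{thebibliography}{99}\small
\bibitem{BFZ} O.~Bokanowski, N.~Forcadel, H.~Zidani. Reachability and minimal
times for state constrained nonlinear problems without any controllability
assumption. \emph{SIAM J. Control Optim.} 48, 2010.
\bibitem{BI} E.M.~Bronshtein, L.D.~Ivanov. The approximation of convex sets by
polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{CQS} P.~Cardaliaguet, M.~Quincampoix, P.~Saint-Pierre. Pursuit
differential games with state constraints. \emph{SIAM J. Control Optim.} 39, 2001.
\bibitem{CLSW} F.H.~Clarke, Yu.S.~Ledyaev, R.J.~Stern, P.R.~Wolenski.
\emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.
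\bibitem{Dudley} R.M.~Dudley. Metric entropy of some classes of sets with
differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{ES} H.~Edelsbrunner, R.~Seidel. Voronoi diagrams and arrangements.
\emph{Discrete Comput. Geom.} 1, 1986.
\bibitem{FVH} X.~Feng, M.E.~Villanueva, B.~Houska. Backward-forward reachable set
splitting for state-constrained differential games. arXiv:1909.03568, 2019.
\bibitem{GJ} P.W.~Goldberg, M.R.~Jerrum. Bounding the Vapnik-Chervonenkis
dimension of concept classes parameterized by real numbers. \emph{Machine
Learning} 18, 1995.
\bibitem{GLP} N.~Guglielmi, L.~Laglia, V.~Protasov. Polytope Lyapunov functions
for stable and for stabilizable LSS. arXiv:1406.5927, 2014.
\bibitem{HB} S.M.~Harwood, P.I.~Barton. Efficient polyhedral enclosures for the
reachable set of nonlinear control systems. \emph{Math. Control Signals Systems}
28, 2016.
\bibitem{HK} D.~Henrion, M.~Korda. Convex computation of the region of attraction
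of polynomial control systems. \emph{IEEE Trans. Automat. Control} 59, 2014.
\bibitem{Isaacs} R.~Isaacs. \emph{Differential Games}. Wiley, 1965.
\bibitem{KV} A.B.~Kurzhanski, P.~Varaiya. Ellipsoidal techniques for reachability
under state constraints. \emph{SIAM J. Control Optim.} 45, 2006.
\bibitem{LL} J.-M.~Lasry, P.-L.~Lions. A remark on regularization in Hilbert
spaces. \emph{Israel J. Math.} 55, 1986.
\bibitem{MS} M.~Maghenem, R.G.~Sanfelice. Sufficient conditions for forward
invariance and contractivity in hybrid inclusions using barrier functions.
arXiv:1908.03980, 2019.
\bibitem{QV} M.~Quincampoix, V.M.~Veliov. Solution tubes to differential
inclusions within a collection of sets. \emph{Control Cybernet.} 31(3), 2002.
\bibitem{Rieger} J.~Rieger. The Euler scheme for state constrained ordinary
differential inclusions. arXiv:1506.01912, 2015.
\bibitem{Sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin.
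Theory Ser. A} 13, 1972.
\bibitem{ShenScott} K.~Shen, J.K.~Scott. Rapid and accurate reachability analysis
for nonlinear dynamic systems by exploiting model redundancy. \emph{Comput. Chem.
Eng.} 106, 2017.
\bibitem{VFPCH} M.E.~Villanueva, X.~Feng, R.~Paulen, B.~Chachuat, B.~Houska.
Convex enclosures for constrained reachability tubes. \emph{IFAC-PapersOnLine}
52(1):118--123, 2019.
\bibitem{VHC} M.E.~Villanueva, B.~Houska, B.~Chachuat. Unified framework for the
propagation of continuous-time enclosures for parametric nonlinear ODEs.
\emph{J. Global Optim.} 62, 2015.
\bibitem{Vinter} R.~Vinter. \emph{Optimal Control}. Birkh\"auser, 2000.
\bibitem{Warren} H.E.~Warren. Lower bounds for approximation by nonlinear
manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

Assumption~\ref{ass:f} is in force in all appendices. The lemmas are stated for
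forward tubes; their backward versions follow by reversing time.

\subsection{Preliminaries}

If $Z$ is a continuous tube, then $\{(t,x)\mid x\in\inte Z(t)\}$ is relatively
open, as one sees by comparing support functions. At every Lebesgue point $t$ of
$u_1$, the uniform continuity and boundedness of $f$ give
\begin{equation}\label{eq:leb}
\int_t^{t+h}\sup_{x,\nu}|f(x,u_1(t'),\nu)-f(x,u_1(t),\nu)|\,{\rm d}t'=o(h).
\end{equation}

Let $Y$ be a forward solution relative to $Z$, let $y$ be absolutely continuous,
and put $\Delta(t)=\dist(y(t),Y(t))$. Let $\xi$ and $c$ be as in~\eqref{eq:di} for
$a=y(t)$. Then
\begin{equation}\label{eq:chain}
\dot\Delta\le c\tr\dot y-H(t,\xi,c)
\quad\text{a.e. where }\Delta>0\text{ and }\xi\in\inte Z(t).
\end{equation}
Indeed, fix such a time at which $\Delta$ and $y$ are differentiable
and~\eqref{eq:leb} holds. Inequality~\eqref{eq:di} applies to $a=y(t)$ at almost
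all nearby times. Integrating it gives
$\dist(a,Y(t+h))\le\Delta(t)-hH(t,\xi,c)+o(h)$. By convexity,
$\Delta(t+h)-\dist(a,Y(t+h))\le c_h\tr(y(t+h)-a)$, where $c_h$ is the gradient of
$\dist(\cdot,Y(t+h))$ at $y(t+h)$. As $c_h\to c$, this proves~\eqref{eq:chain}.

\subsection{Robust invariance and minimal tubes}

\begin{lem}\label{lem:robust}
Let $Y$ be a forward solution relative to a continuous tube $Z$. Let $\rho>0$, and
let $\bar x$ be an $M$-Lipschitz path with $\bar x(t)+\rho\B\subseteq Z(t)$ and
$\dist(\bar x(t),Y(t))\le\rho/8$. There is $C\ge1$, depending only on $M,L,T,\rho$
and bounds on the diameters of $Y$ and $Z$, such that the following holds. For
every $\gamma\in(0,1/C]$ and every function $e\ge0$ with $\int_0^Te\le\gamma$,
there is a tube $Y'$ with $Y\subseteq Y'\subseteq Y+C\gamma\B$ such that every
absolutely continuous path on $[t_1,t_2]$ with
\[
x(t_1)\in Y'(t_1),\qquad x\in Z+\gamma\B,\qquad
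\dist\big(\dot x,f(x,u_1,\U_2)\big)\le e\ \text{ a.e.}
\]
satisfies $x(t_2)\in Y'(t_2)$.
\end{lem}

\pf
Let $C_0=1+2M+L(\max_t\operatorname{diam}Z(t)+1+\rho)$ and $\lambda=4C_0/\rho$.
Let $s$ solve $\dot s=\lambda(s+e)$ with $s(0)=\lambda\gamma$. Then
$\gamma\le s\rho/4$, and $s\le2\lambda\exp(\lambda T)\gamma\le1/2$ if $C$ is
large. Define
\[
Y'(t)=\big\{x\ \big|\
\dist\big((1-s(t))x+s(t)\bar x(t),\,Y(t)\big)\le s(t)\rho/2\big\}.
\]
This is a tube, and it contains $Y$ by convexity of the distance. For $x\in Y'$
and $y=(1-s)x+s\bar x$, we have
$|x-y|\le2s|y-\bar x|\le2s(\operatorname{diam}Y+\rho)$. Hence
$Y'\subseteq Y+C\gamma\B$.

For a path as in the statement, put $y=(1-s)x+s\bar x$. Convexity of $Z$ gives
$y+(s\rho-\gamma)\B\subseteq Z$. Thus, at times with
$s\rho/2<\Delta<3s\rho/4$, the projection $\xi$ of $y$ onto $Y$ lies in $\inte Z$.
At these times
\[
c\tr(\bar x-x)=\frac{c\tr(\bar x-y)}{1-s}\le\frac{\rho/8}{1-s}\le\frac\rho4,
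\qquad |x-\xi|\le s(\operatorname{diam}Z+1+\rho).
\]
Since $\dot y=(1-s)\dot x+s\dot{\bar x}+\dot s(\bar x-x)$,
inequality~\eqref{eq:chain} yields
\[
\dot\Delta\le L|x-\xi|+2Ms+e+\dot s\rho/4\le C_0(s+e)+\dot s\rho/4=\dot s\rho/2 .
\]
So $\Delta-s\rho/2$ is nonincreasing while it lies in $(0,s(0)\rho/4)$. It
therefore cannot become positive.
\done

\begin{lem}\label{lem:iff}
Let $Z$ be a continuous tube and $Y$ a Lipschitz tube with
$Y(t)\cap\inte Z(t)\ne\varnothing$ for all $t$. Then $Y$ is a forward solution
relative to $Z$ if and only if it is forward invariant in $Z$.
\end{lem}

\pf
Let $Y$ be a solution. On a small interval around any time $t_0$,
Lemma~\ref{lem:robust} applies with a constant path
$\bar x\in Y(t_0)\cap\inte Z(t_0)$. Taking $e=0$ and $\gamma\to0$ proves
invariance there. Finitely many such intervals cover $[0,T]$.

Conversely, let $Y$ be invariant and fix $a$. Consider a time $t<T$ as
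in~\eqref{eq:di} at which the derivative exists and~\eqref{eq:leb} holds. Start a
trajectory $x$ at $\xi$ with a constant input attaining $H(t,\xi,c)$. For a short
time it stays in $Z$, hence in $Y$. Thus
$\dist(a,Y(t+h))\le|a-x(t+h)|=|a-\xi|-hH(t,\xi,c)+o(h)$, which
gives~\eqref{eq:di}.
\done

We call $(Z,X_0,\bar x)$ a \emph{regular triple} if $Z$ is a tube with a Lipschitz
constant $\Lambda$, the set $X_0\subseteq Z(0)$ is compact and convex, and
$\bar x$ is a trajectory with $\bar x(0)\in X_0$ and $\bar x+\rho\B\subseteq Z$
for some $\rho>0$. Its \emph{minimal tube} $Y^\star$ is the pointwise intersection
of all maps with closed convex values that contain $X_0$ at time $0$ and are
forward invariant in $Z$.

\begin{lem}\label{lem:min}
The minimal tube of a regular triple is a forward solution relative to $Z$, and
$\bar x(t)\in Y^\star(t)\subseteq Z(t)$. Its Lipschitz constant is at most
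$M+(M+\Lambda)\max_t\operatorname{diam}Z(t)/\rho$.
\end{lem}

\pf
The map $Y^\star$ is invariant and contains $\bar x$. It lies in $Z$, because $Z$
takes part in the intersection. So does the map that equals $Y^\star$ up to time
$t$ and $Y^\star(t)+M(t'-t)\B$ at times $t'>t$. Hence
$Y^\star(t+h)\subseteq Y^\star(t)+Mh\B$.

Next, let $x\in Y^\star(t)$ and $\theta=(M+\Lambda)h/\rho\le1$. The point
$y=(1-\theta)x+\theta\bar x(t)$ lies in $Y^\star(t)$, and
$y+\theta\rho\B\subseteq Z(t)$. Every trajectory from $y$ therefore stays in $Z$
on $[t,t+h]$, which shows that
$\dist(x,Y^\star(t+h))\le\theta\operatorname{diam}Z(t)+Mh$. Thus, $Y^\star$ is
Lipschitz, and Lemma~\ref{lem:iff} applies.
\done

\subsection{Completion of the proof}

The equivalence in the first part is Lemma~\ref{lem:iff}, used once in each time
direction. A feasible trajectory ends in $\YB(T)$, so it stays in $\YB$. It starts
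in $\YF(0)$, so it also stays in $\YF$.

For the second part, let $\YB^\star$ be the backward minimal tube in $\X_2$ with
terminal set $\X_2(T)$. It contains every trajectory that stays in $\X_2$ on an
interval $[t,T]$. Hence $X_0\subseteq\YB^\star(0)$ and, by Gronwall's lemma,
$\bar x+\rho e^{-LT}\B\subseteq\YB^\star$. So $(\YB^\star,X_0,\bar x)$ is a
regular triple. Let $\YF^\star$ be its minimal tube. The pair is admissible by
Lemma~\ref{lem:min}. For any admissible pair, the first part and minimality give
$\YB^\star\subseteq\YB$. Then $\YF$ is forward invariant in $\YB^\star$, so that
$\YF^\star\subseteq\YF\cap\YB^\star$.
\done

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Here, $C$ denotes constants with the dependence stated in the theorem; they may
change from line to line. The plan is to move the vertices of a polytope along
straight lines. The polytope violates~\eqref{eq:di}, possibly by an amount of
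order one just after each time step. However, the time integral of the violation
is small, and it can be absorbed by the radius $r$.

\subsection{A net of moving points}

The first lemma extends the construction of~\cite{Dudley,BI}. Its point is that
one set of pairs serves for all $s$.

\begin{lem}\label{lem:net}
Let $A\subseteq R_0\B$ be nonempty, compact, and convex. Let $\nu_1\in\U_1$,
$h\in(0,1]$, and $\bar H(x,c)=\max_{\nu\in\U_2}c\tr f(x,\nu_1,\nu)$. There are at
most $Ch^{1-n}$ pairs $(x_i,v_i)$ with $x_i\in A$ and $v_i\in f(x_i,\nu_1,\U_2)$
such that
\begin{equation}\label{eq:net}
\max_i c\tr(x_i+sv_i)\ge\max_{x\in A}\big(c\tr x+s\bar H(x,c)\big)-C(h+s)^2
\end{equation}
for all unit vectors $c$ and all $s\in[0,1/(2L)]$. Here, $C=C(n,R_0,M,L)$.
\end{lem}

\pf
The surface $\Sigma=\{a\mid\dist(a,A)=1\}$ is the image of a sphere of radius
$R_0+1$ under the nonexpansive map $\pi(\cdot,A+\B)$. It therefore contains an
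$h$-net $\{a_i\}$ of at most $Ch^{1-n}$ points. Put $x_i=\pi(a_i,A)$ and
$c_i=a_i-x_i$, and choose $v_i$ with $c_i\tr v_i=\bar H(x_i,c_i)$.

Let $x$ attain the maximum on the right of~\eqref{eq:net}. Put $a=x+c$ and
$p=\pi(a,A)$. The projection inequality $(a-p)\tr(x-p)\le0$ and the optimality of
$x$ give
\[
|p-x|^2\le c\tr(p-x)\le Ls|p-x| .
\]
Hence $|p-x|\le Ls$ and $1-Ls\le\dist(a,A)\le1$. Moving $a$ away from $p$ by at
most $Ls$, we reach $\Sigma$. So $|a-a_i|\le h+Ls$ for some $i$. With
$\omega=h+2Ls$, it follows that $|x-x_i|\le\omega$ and $|c-c_i|\le2\omega$. Since
$c_i\tr(x-x_i)\le0$, we obtain
\[
c\tr(x-x_i)\le2\omega^2,\qquad c\tr v_i\ge\bar H(x,c)-(L+4M)\omega .
\]
These two bounds imply~\eqref{eq:net}.
\done

\subsection{Construction of a single tube}

Divide $[0,T]$ into intervals of a small length $\tau$, with endpoints
$t_k=k\tau$, and set $h=\tau/\sqrt{\log(1/\tau)}\le\tau$. Let
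$\bar u_1:[0,T]\to\U_1$ be constant on each interval and closest to $u_1$ in
$L_1$ among such functions. Put
\[
e(t)=\sup_{x,\nu}|f(x,u_1(t),\nu)-f(x,\bar u_1(t),\nu)|,\qquad
\varepsilon=\tau+\int_0^Te(t)\,{\rm d}t .
\]
Comparing with the step function that samples $u_1$ at a random point of each
interval shows that $\|u_1-\bar u_1\|_{L_1}\to0$ as $\tau\to0$, and that this norm
is at most $\tau\operatorname{TV}(u_1)$. Thus $\varepsilon\to0$ in general, and
$\varepsilon\le(1+L_1\operatorname{TV}(u_1))\tau$ under the additional hypotheses
of the theorem.

\begin{lem}\label{lem:tube}
Let $(Z,X_0,\bar x)$ be a regular triple with minimal tube $Y^\star$, and let
$\mu\ge0$ satisfy $\varepsilon+\mu\le1/C$. There is a forward solution $Y$
relative to $Z+\mu\B$, with values in $\mathcal Y_K$ for some $K\le Ch^{1-n}$,
such that
\[
X_0\subseteq Y(0),\qquad Y(t)\cap\inte Z(t)\ne\varnothing,\qquad
Y\subseteq Y^\star+C(\varepsilon+\mu)\B .
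\]
The constants depend only on $n,M,L,T,\rho,\Lambda$ and a bound on $Z$.
\end{lem}

\pf
Let $\gamma\in(0,1]$ be a parameter, to be fixed in Step~3. No constant will
depend on it.

\textit{Step 1: a moving polytope.}
Let $P_0$ be the convex hull of $\bar x(0)$ and the points that
Lemma~\ref{lem:net} provides for $A=X_0$. Then
$P_0\subseteq X_0\subseteq P_0+Ch^2\B$. Given $P_k\ni\bar x(t_k)$, apply
Lemma~\ref{lem:net} to
\[
A_k=P_k\cap(Z(t_k)+\gamma\B)
\]
and the value of $\bar u_1$ on $(t_k,t_{k+1})$. Add the pair
$\big(\bar x(t_k),(\bar x(t_{k+1})-\bar x(t_k))/\tau\big)$ to the list, and let
$P_{k+1}$ be the convex hull of the points $x_i+\tau v_i$.

Put $\theta=(M+\Lambda)\tau/\rho\le1$. By construction,
$P_k\subseteq Z(t_k)+(\gamma+\theta\rho)\B$. Therefore
$(1-\theta)q+\theta\bar x(t_k)\in A_k$ for all $q\in P_k$, and so
$P_k\subseteq A_k+C\tau\B$. Inequality~\eqref{eq:net} with $s=\tau$ gives
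$A_k\subseteq P_{k+1}+C\tau\B$. Hence there is a constant $M_1\ge M$ with
$P_k\subseteq P_{k+1}+M_1\tau\B$.

For $s\in[0,\tau]$, let $P(t_k+s)$ be the convex hull of the points $x_i+sv_i$ and
of the points
\[
q+\frac s\tau\big(\pi(q,P_{k+1})-q\big),\qquad q\text{ a vertex of }P_k .
\]
This set equals $P_k$ at $s=0$ and $P_{k+1}$ at $s=\tau$. It has at most
$Ch^{1-n}$ generators, each moving with a constant velocity of norm at most $M_1$.
In particular, $P$ is an $M_1$-Lipschitz tube.

\textit{Step 2: the violation.}
Let $t=t_k+s$ with $0<s<\tau$. Let $a\notin P(t)$, and suppose that
$\dist(a,P(\cdot))$ is differentiable at $t$. Write $\xi=\pi(a,P(t))$ as a convex
combination of generators, let $v$ be the same combination of their velocities,
and let $c=(a-\xi)/|a-\xi|$. The point $\xi+(t'-t)v$ lies in $P(t')$ for all
$t'\in[t_k,t_{k+1}]$. Its distance from $a$ bounds $\dist(a,P(t'))$ from above,
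with equality at $t'=t$. Thus
\[
\frac{\rm d}{{\rm d}t}\dist(a,P(t))=-c\tr v .
\]
Now suppose that
\begin{equation}\label{eq:near}
\dist(\xi,Z(t))\le\gamma-(M_1+\Lambda)\tau .
\end{equation}
Then $\xi_0=\xi-sv$ belongs to $A_k$, and~\eqref{eq:net} gives
\[
c\tr\xi=V[P(t)](c)\ge c\tr\xi_0+s\bar H(\xi_0,c)-C(h+s)^2 .
\]
Hence $c\tr v\ge\bar H(\xi_0,c)-C(h+s)^2/s$. We also have $|\xi-\xi_0|\le M_1\tau$
and the trivial bound $c\tr v\ge H(t,\xi,c)-2M_1$. Together, these yield
\begin{equation}\label{eq:viol}
c\tr v\ge H(t,\xi,c)-\delta(t),\qquad
\delta(t)=e(t)+C\big(\tau+\min\{1,h^2/s\}\big).
\end{equation}
By the choice of $h$,
\[
\int_0^\tau\min\{1,h^2/s\}\,{\rm d}s=h^2\big(1+\log(\tau/h^2)\big)\le3\tau^2 .
\]
Summing over the $T/\tau$ intervals gives $\int_0^T\delta\le C\varepsilon$.

\textit{Step 3: the radius.}
Let $r$ solve $\dot r=Lr+\delta$ with $r(0)=Ch^2$, and put $Y=P+r\B$. Then
$X_0\subseteq Y(0)$. The function $r$ is Lipschitz, increasing, independent of
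$\gamma$, and at most $C\varepsilon$. We now fix
\[
\gamma=\mu+r(T)+(M_1+\Lambda)\tau\le C(\varepsilon+\mu)\le1 .
\]
For $a\notin Y(t)$, we have $\dist(a,Y)=\dist(a,P)-r$ and $\pi(a,Y)=\xi+rc$. If
this projection lies in $Z(t)+\mu\B$, then~\eqref{eq:near} holds.
By~\eqref{eq:viol}, at almost all such times,
\[
\frac{\rm d}{{\rm d}t}\dist(a,Y(t))\le-H(t,\xi,c)-Lr\le-H(t,\xi+rc,c).
\]
So $Y$ is a forward solution relative to $Z+\mu\B$. It meets $\inte Z$, because
$P(t)$ contains a point within distance $2M\tau<\rho$ of $\bar x(t)$.

\textit{Step 4: the accuracy.}
The segments $x_i+sv_i$ that come from Lemma~\ref{lem:net} stay in
$Z+(\gamma+(M+\Lambda)\tau)\B$. Their velocities are within $e(t)+LM\tau$ of the
velocity set of~\eqref{eq:ode}. Apply Lemma~\ref{lem:robust} to $Y^\star$ with
this error function and the tolerance $C(\varepsilon+\mu)$. We obtain a tube $Y'$
with $Y^\star\subseteq Y'\subseteq Y^\star+C(\varepsilon+\mu)\B$ that these
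segments cannot leave. It also contains $\bar x$, and $P_0\subseteq Y'(0)$. Since
$Y'$ has convex values, induction gives $P_k\subseteq Y'(t_k)$ for all $k$. The
last claim follows from $r\le C\varepsilon$ and the Lipschitz continuity of $P$
and $Y^\star$.
\done

\subsection{Completion of the proof}

Apply Lemma~\ref{lem:tube} in reversed time, with $Z=\X_2$, the terminal set
$\X_2(T)$, and $\mu=0$. This gives a backward solution
$\YB\subseteq\YB^\star+C_1\varepsilon\B$. Apply it again to the triple
$(\YB^\star,X_0,\bar x)$ with $\mu=C_1\varepsilon$. The resulting tube
$\YF\subseteq\YF^\star+C\varepsilon\B$ is a forward solution relative to
$\YB^\star+\mu\B$, hence relative to the smaller tube $\YB$. By
Lemma~\ref{lem:iff} and minimality, $\YB^\star\subseteq\YB$, so $\YF$ meets
$\inte\YB$. The pair is therefore admissible, and it contains the least pair.
Given a large $K$, take the smallest step $\tau$ for which $Ch^{1-n}\le K$. Then
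$\tau\le CK^{-1/(n-1)}\sqrt{\log K}$, and the theorem holds with
$\varepsilon_K=C\varepsilon$.
\done

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We count sign patterns, as is customary for lower bounds in approximation
theory~\cite{Warren}. The step specific to our setting shows that an invariant
tube with error of order $h$ must, at some time, resolve features of height $h^2$.

\subsection{A family of games}

Write $x=(y,w)\in\R^{n-1}\times\R$. Let $1/h\ge4$ be an integer, and let
$y_1,\dots,y_N$ be a maximal $2h$-separated subset of $\{1/4\le|y|\le1/2\}$. Then
$N$ is of order $h^{1-n}$. The function $b(y)=\max\{0,1-|y|^2\}^2$ has an
$8$-Lipschitz gradient. For $\sigma\in\{-1,1\}^N$, put
\[
g_\sigma(y)=-|y|^2+\frac{h^2}4\sum_{j=1}^N\sigma_j\,b\Big(\frac{y-y_j}h\Big).
\]
The supports of the summands have disjoint interiors. Hence $g_\sigma$ is concave
with a $4$-Lipschitz gradient. Its maximum is $g_\sigma(0)=0$, and it equals $-1$
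on the unit sphere. Consider the game with
\[
\dot y=u_2,\qquad \dot w=\nabla g_\sigma(\pi(y,3\B))\tr u_2,\qquad |u_2|\le1,
\]
and with $T=3$, $x_0=0$, $\X_1=\R^n$, $\X_2=3\B$, and $m(x)=w$.
Assumptions~\ref{ass:f} and~\ref{ass:slater} hold, with $\bar x=0$. Inside $\X_2$,
the quantity $w-g_\sigma(y)$ is conserved. So the convex set
$\{w\le g_\sigma(y)\}$ is invariant in $\X_2$ and contains $\YF^\star$. This shows
that $\mathcal M(\YF^\star(T))=\mathcal M(X[u_1](T))=0$.

\subsection{Recovering the signs from an accurate tube}

Let $(\YB,\YF)$ be admissible for this game, and suppose that
\begin{equation}\label{eq:small}
\varepsilon:=\mathcal M\big(\YF(T)\cap\YB(T)\big)\le h/128 .
\end{equation}
Constant paths are trajectories. By Theorem~\ref{thm:char}, we therefore have
$\YB\supseteq\X_2$, and $\YF$ is forward invariant in $\X_2$. For $t\in[1,2]$ and
$|y|\le1$, the point $(y,g_\sigma(y))$ is reachable, so that
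\[
\psi(t,y)=\max\{w\mid(y,w)\in\YF(t)\}-g_\sigma(y)\ge0 .
\]
We also have $\psi\le\varepsilon$. Otherwise, by convexity, $\YF(t)$ would contain
a point $(y,g_\sigma(y)+\beta)$ with $\varepsilon<\beta\le1$. This point can be
steered to $(0,\beta)$ by time $T$ inside $\X_2$, contrary to the definition of
$\varepsilon$. Similarly, invariance gives
\[
\psi(t+h,y')\ge\psi(t,y)\qquad
\text{if }1\le t\le2-h,\quad |y|,|y'|\le1,\quad |y-y'|\le h .
\]
Choose points $y_j'$ with $|y_j'-y_j|=h$, and put
$\Delta_j(t)=\psi(t,y_j)-\psi(t,y_j')$. The last inequality implies
\[
|\Delta_j(t)|\le\big[\psi(t+h,y_j)-\psi(t,y_j)\big]
+\big[\psi(t+h,y_j')-\psi(t,y_j')\big].
\]
Summed over the $1/h$ times $1,1+h,\dots,2-h$, the right-hand side telescopes to
at most $2\varepsilon$. So at one of these times, say $t$, we have
$\sum_j|\Delta_j(t)|\le2\varepsilon hN\le h^2N/64$. In particular,
$|\Delta_j(t)|\le h^2/16$ for at least $3N/4$ indices $j$.

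Let $\chi(y)=\psi(t,y)+g_\sigma(y)+|y|^2\in[-1,1]$. All bumps vanish at $y_j'$,
and therefore
\[
\chi(y_j)-\chi(y_j')=\sigma_jh^2/4+\Delta_j(t).
\]
For the above indices, this difference has the sign $\sigma_j$, even after both
values of $\chi$ are rounded down to multiples of $h^2/16$. The rounded values can
be read off from the intersection of $\YF(t)$ with the finite set
\[
Q=\big\{(y,\ kh^2/16-|y|^2)\ \big|\
y\in\{y_j,y_j'\}_{j\le N},\ k\in\mathbb Z,\ |k|\le16/h^2\big\},
\]
which does not depend on $\sigma$. Indeed, the convex set $\YF(t)$ contains
$(y,-1)$ for $|y|=1$, hence for $|y|\le1$. Over a point with $|y|\le3/4$, its
vertical section is thus an interval of length at least $1/4$. The highest point
of $Q$ in this interval gives the rounded value of $\chi(y)$.

\subsection{Completion of the proof}

Suppose that, for every $\sigma$, there is an admissible pair
satisfying~\eqref{eq:small} in which $\YF$ has values in $\mathcal Y$. By Sauer's
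lemma~\cite{Sauer}, $\mathcal Y$ cuts at most $(|Q|+1)^D$ subsets out of $Q$, and
$|Q|\le66N/h^2$. The rule above assigns one sign vector to each subset that
occurs, with ties broken arbitrarily. Every $\sigma$ agrees with one of these
vectors in at least $3N/4$ places. By Hoeffding's inequality, a fixed vector
agrees in that many places with at most $2^Ne^{-N/8}$ vectors $\sigma$. Hence
$e^{N/8}\le(|Q|+1)^D$, which gives
\[
h^{1-n}\le C_nD\log(1/h).
\]
This fails for $1/h=\lceil A_n(D\log D)^{1/(n-1)}\rceil$ and all $D\ge2$, provided
that $A_n$ is large enough. For this $h$, some $\sigma$ admits no such pair. The
corresponding game proves the theorem.
\done

\end{document}
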